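# Sampling the Bayesian ICA Posterior at the Cost of One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced Langevin dynamics aims to produce posterior samples for about the price of reading the data once. We prove such a guarantee for Bayesian independent component analysis (ICA), a standard non-convex benchmark whose posterior has $d^2$ parameters and $2^d d!$ symmetric copies of each mode. Given $N\ge\tilde\Omega(d^2)$ observations from the model and no initial guess, our method spends $1+o(1)$ passes on preprocessing. Each independent sample, accurate to $\varepsilon$ in total variation, then costs $\tilde O(d^2/\varepsilon)$ single-datum gradients. The working memory is $O(d^2)$, and the source density need not be log-concave. Every sampler must read $\Omega(N)$ points, and $N\approx d^2$ is the conjectured threshold for efficient point estimation. The proof rests on a new streaming algorithm that recovers all $d$ sources from $\tilde O(d^2)$ observations, and on a total variation bound for stochastic gradient Langevin dynamics in terms of the Frobenius norm of the noise covariance.

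## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) [25] makes each step of a sampler cheap by estimating the gradient from a minibatch. The resulting noise forces small steps, which can cancel the saving [15]. Dubey et al. [8] addressed this with the variance-reduced samplers SAGA-LD and SVRG-LD. They tested SAGA-LD on regression, classification, ICA and mixture modeling, and on regression it often converged within one pass. Their theorems, however, leave the mixing time inside an unspecified constant.

Later analyses make the cost explicit under strong log-concavity [5, 3] or a log-Sobolev inequality [12, 6]. Neither is useful for ICA. Its likelihood vanishes on singular matrices, its gradient is unbounded, and it has exponentially many modes, possibly including spurious ones [10].

Even finding a good mode is expensive. [2] gives a polynomial-time estimator from about $d^2$ observations, together with a low-degree lower bound suggesting that fewer do not suffice. Like the spectral method of [21], it works with a $d^2\times d^2$ moment matrix. Online methods are lighter, but their guarantees need $d^3$ to $d^4$ observations [13, 20], except for one non-Gaussian direction hidden in Gaussian noise [20]. (A nearly linear sample bound is stated in [24]. It is hard to reconcile with the later lower bound, so we take [2] as the benchmark.) Moreover, even when a mode is given, the general subsampling bounds cost about $d$ passes at $N\approx d^2$.

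We remove both obstacles. As in [16], we pair an initial estimate with local log-concavity, and as in [3], we use that estimate as the anchor of a control variate. The new point is that both steps together fit into essentially one pass.

**Main Contributions:** We give an algorithm that samples the full ICA posterior with $(1+o(1))N+\tilde O(d^2/\varepsilon)$ data accesses whenever $N\ge\tilde\Omega(d^2)$, and we show that $\Omega(N)$ accesses are necessary. We know of no earlier polynomial bound for sampling this posterior. The first stage is, to our knowledge, the first streaming algorithm that recovers all sources from $\tilde O(d^2)$ observations in $O(d^2)$ memory. The second stage is SVRG-LD itself, with a sharper analysis.

## 2 Preliminaries

We observe $x_k=As_k\in\mathbb R^d$ for $k=1,\dots,N$. Here $d\ge2$, the matrix $A$ is unknown and invertible, and the $s_k$ are i.i.d. copies of a vector $s$ with independent coordinates. For a source density $p=e^{-G}$ and a prior precision $\lambda\ge0$, the posterior over unmixing matrices $W$ with rows $w_i$ is

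$$\pi(W)\propto e^{-\lambda\|W\|_F^2/2}\prod_{k=1}^N\Big(|\det W|\prod_{i=1}^d p(w_i^\top x_k)\Big).\tag{1}$$

The experiments in [25, 8] use the logistic density. When $p$ is even, $\pi$ is invariant under signed permutations of the rows.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. $\operatorname{Diag}M$ is the diagonal part of $M$, and $\mathbf 1[M>\tau]$ is the spectral projector of a symmetric matrix onto its eigenvalues above $\tau$. Scalar functions act on vectors entrywise. For an accuracy $\varepsilon\in(0,1/2]$, let

$$\ell=\lceil\log(dN/\varepsilon)\rceil.$$

The notation $\tilde O$ hides powers of $\ell$. We count real arithmetic operations and charge $O(d^3)$ for an eigendecomposition. The data-dependent part of one gradient costs $O(d^2)$.

To see what existing theory offers, rescale one mode of (1) to unit width. The dimension is $D=d^2$, and each datum has smoothness constant about $d$. The variance-reduced gradient has a covariance $\Sigma$ with trace about $d^3$. The two relevant bounds of [6] become

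$$\tilde O\big(N+d\sqrt{ND}\big)\qquad\text{and}\qquad\tilde O\big(N+\sqrt D+\operatorname{tr}\Sigma\big).$$

Both are about $d^3$ when $N\approx d^2$. The full-gradient sampler of [17] would use $d^{o(1)}$ passes for each sample, at constant accuracy and with unrestricted computation. We will show that $\|\Sigma\|_F$ is only $\tilde O(d^2)$ and that this quantity governs the cost.

## 3 Variance Reduction for Bayesian ICA

### 3.1 Finding an anchor

Suppose the data have been whitened to vectors $z$. For a symmetric matrix $M$, use a fresh block of $m$ pairs $(z,z')$ to compute

$$\hat{\mathcal K}M=\frac1m\sum_{(z,z')}\big(z^\top Mz-z'^\top Mz'\big)zz^\top-2M.\tag{2}$$

This estimates the cumulant operator used by JADE [4]. In the unknown source basis, that operator is $\mathcal KM=\operatorname{diag}(\kappa_jM_{jj})$, where $\kappa_j$ is the fourth cumulant of source $j$. Given a constant $\Gamma\ge\max_j|\kappa_j|$, define

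$$M_0=M,\qquad M_{t+1}=M_t-\Gamma^{-2}\hat{\mathcal K}\hat{\mathcal K}M_t,\qquad\hat{\mathcal D}M=M-M_{\ell^2},\tag{3}$$

with a fresh block for every call. The map $\hat{\mathcal D}$ approximately extracts the diagonal of $M$ in the source basis.

With $\tilde O(d^2)$ observations, the error of $\hat{\mathcal D}$ is far larger than the typical gaps among $d$ eigenvalues, so we cannot read off eigenvectors. Instead we round at random thresholds until every source lies on one side of a projector. A logarithmic number of such projectors separates all sources. Recursive splitting appears in [24], and the final refinement is the classical kurtosis iteration.

**Algorithm 1:** ANCHOR

1. **Input:** a data stream and a block size $m$. Replace consecutive pairs $x,x'$ by $(x-x')/\sqrt2$.
2. Compute the second moment matrix $\hat\Sigma$ of $m$ points. From now on use $z=\hat\Sigma^{-1/2}x$. Set $\mathcal O=\{I\}$.
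3. **Repeat** $30\ell$ times:
   - (a) Set $M=(\Xi+\Xi^\top)/2$, where $\Xi$ has i.i.d. $N(0,1)$ entries. Apply $M\leftarrow\hat{\mathcal D}M$ a total of $\ell$ times.
   - (b) Set $P=\mathbf 1[M>0]$. Apply $P\leftarrow\mathbf 1[\hat{\mathcal D}P>\tau]$ a total of $\ell+1$ times, each with a fresh uniform $\tau\in[1/3,2/3]$.
   - (c) Replace each $O\in\mathcal O$ by $OE_+$ and $OE_-$, where $E_\pm$ hold orthonormal eigenvectors of $O^\top PO$ with eigenvalues above and below $1/2$. Discard empty matrices.
4. Let the rows of $W$ be the $d$ columns that appear in $\mathcal O$.
5. **Repeat** $\ell+1$ times: using one block for all rows, replace each row $w$ by $\hat{\mathcal K}(ww^\top)w$, normalized to unit length.
6. **Output:** $\tilde W=W\hat\Sigma^{-1/2}$.

### 3.2 SVRG-LD from the anchor

We write $W=V\tilde W$ and $y_k=\tilde Wx_k$, and run one epoch of SVRG-LD [8] on $V$. In the notation of [8], the step size is $h=2\eta/N$.

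**Algorithm 2:** ANCHORED SVRG-LD

1. Compute $\tilde W$ by Algorithm 1 with $m=\lfloor N/\ell^6\rfloor$.
2. Compute $\tilde g=\frac1N\sum_kG'(y_k)y_k^\top$.
3. Set $V_0=I$. **For** $t=0,\dots,T-1$, draw $n$ uniform indices $I_t$ with replacement and a standard Gaussian matrix $\xi_t$, and set
$$V_{t+1}=V_t-\eta\Big(\tfrac\lambda NV_t\tilde W\tilde W^\top-V_t^{-\top}+\tilde g+\tfrac1n\sum_{k\in I_t}\big(G'(V_ty_k)-G'(y_k)\big)y_k^\top\Big)+\sqrt{2\eta/N}\,\xi_t.$$
4. **Output:** $\Pi V_T\tilde W$, where $\Pi$ is a uniformly random signed permutation.

Each further sample repeats only lines 3 and 4.

## 4 Analysis

We use two assumptions. Only the first is needed for the anchor.

**[A1]** The coordinates of $s$ are independent and centered, with unit variance. For a constant $L$, they satisfy $\mathbb Ee^{|s_j|/L}\le L$ and $|\kappa_j|\ge1/L$.

**[A2]** Every coordinate has the even density $p=e^{-G}$, where $G\in C^3$, $|G''|\le L$, $|G'''|\le L$ and $G(y)\ge|y|/L-L$. The prior satisfies $\lambda\|A^{-1}\|^2\le\sqrt N$.

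These assumptions cover the logistic density, rescaled to unit variance. They also cover multimodal densities such as symmetric mixtures of two Gaussians with equal variances. In our range of $N$, the prior condition holds with high probability when $A^{-1}$ is drawn from the prior. The condition number of $A$ is unrestricted. Constants depend only on $L$ and $p$. All proofs are in the appendix.

**Theorem 1.** *Under [A1] and [A2], there are integer constants $C_1,C_2$ such that the following holds when $N\ge d^2\ell^{C_1}$. Let $\eta=\varepsilon/(d\ell^2)$ and $n=d\ell^{C_2}$, and let $T$ be the least power of two that is at least $\ell^2/\eta$. With probability at least $1-1/N$ over the data and the anchor, the conditional law of the output $W$ of Algorithm 2 satisfies*

$$\mathrm{TV}(\mathrm{Law}(W),\pi)\le\varepsilon.$$

*Lines 1 and 2 read at most $(1+1/\ell)N$ points, and each sample reads $\tilde O(d^2/\varepsilon)$ more. The algorithm uses $O(d^2)$ working memory and $O(d^2)$ amortized operations per point read.*

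The next two results are the main ingredients. The first allows the sources to have different, unknown and skewed distributions, with kurtoses of either sign.

**Theorem 2.** *Under [A1], there are constants $a,C$ such that the following holds when $d^2\ell^C\le m\le N$. Algorithm 1 reads $O(\ell^4m)$ points, once each, with $O(d^2)$ memory and $O(d^2)$ amortized operations per point. With probability at least $1-N^{-2}$, some signed permutation $\Pi$ satisfies*

$$\|\tilde WA-\Pi\|\le\ell^a\sqrt{d/m}.$$

**Theorem 3.** *Let $\nu\propto e^{-U}$ on $\mathbb R^D$, where $U\in C^3$, $0\prec\mu I\preceq\nabla^2U\preceq LI$ and $|\nabla\Delta U|\le L\sqrt D$. Consider the Markov chain*

$$X_{t+1}=X_t-\eta\Big(\nabla U(X_t)+\frac1n\sum_{i=1}^n\zeta_{t,i}\Big)+\sqrt{2\eta}\,\xi_t,$$

*where the $\xi_t$ are independent standard Gaussians. Given $X_t$, suppose the $\zeta_{t,i}$ are i.i.d., centered and independent of $\xi_t$, with $|\zeta_{t,i}|\le Z$ and $\|\mathrm{Cov}\,\zeta_{t,i}\|_F\le S$. If $\eta\le1/L$, $\eta Z^2\le n^2$, and $T\ge\max(2,1/\eta)$ is a power of two, then for some $C=C(\mu,L)$,*

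$$\mathrm{TV}(\mathrm{Law}(X_T),\nu)\le C\eta\Big(\sqrt D+\frac Sn\Big)\log T+Ce^{-\mu\eta T/2}\,W_2(\mathrm{Law}(X_0),\nu).$$

The idea of absorbing gradient noise into the Gaussian increment comes from [7]; see [18] for related Wasserstein bounds. The exact-gradient rate is known [14, 1], and our smoothing step is that of [9]. We combine these over dyadic time intervals. This controls the last iterate without requiring the laws of whole trajectories to be close.

Finally, the preprocessing cost is optimal up to a constant factor.

**Theorem 4.** *Let $p$ and $N$ be as in Theorem 1, and let $\lambda\le1$. Suppose that for every $A$ with $\|A^{-1}-I\|\le1/2$, with probability at least $0.9$ over the data, an algorithm's output law is within $0.1$ of $\pi$ in total variation. Then the algorithm reads $\Omega(N)$ points in the worst case.*

At $N=\tilde\Theta(d^2)$ and fixed accuracy, Theorem 1 uses $\tilde O(d^4)$ operations in total. Directly forming the moment matrix in [2] takes about $d^6$ operations and $d^4$ memory. The sampling bounds in Section 2 give $\tilde O(d^5)$ operations even after a mode is known.

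## 5 Discussion and Future Work

For ICA in this range of $N$, a posterior sample of fixed accuracy costs about as much as one full gradient, including the search for a mode. After that, the cost of each sample depends on $N$ only through logarithms.

We assume that the model is well specified. We have not optimized the powers of $\ell$, and we report no experiments. We also do not prove hardness below $N\approx d^2$: the evidence in [2] concerns low-degree algorithms over a class of source distributions. It remains open at what sample size SAGA-LD or SVRG-LD succeeds from a cold start, without Algorithm 1.

# Appendix

We prove Theorems 2 and 3 first, and then deduce Theorems 1 and 4. Appendix E contains the concentration tools, including the definition of a *regular* random vector.

The constants $c,C>0$ may change from line to line. The exponent in each sample size hypothesis is chosen last. By enlarging it, we may assume that $\ell$ exceeds any fixed constant. "With high probability" means with failure probability at most $e^{-10\ell}$. We take unions of at most $e^{4\ell}$ such failures without further comment.

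## A Proof of Theorem 2

Differencing makes the sources symmetric and halves their fourth cumulants, so [A1] still holds with a different constant. Let $\theta=\ell^{a'}\sqrt{d/m}$, where $a'$ is large enough for each use of Lemma 2 below. We may assume $\theta\sqrt d\le\ell^{-10}$. Put $\delta=\ell^{-4}$.

**Whitening.** Let $\hat C$ be the empirical second moment of the sources in the first block. The polar decomposition of $\hat\Sigma^{-1/2}A$ is $QR$ with $R=\hat C^{-1/2}$. By Lemma 2, $\|R-I\|\le\theta$. The rest of the algorithm is orthogonally equivariant in law, so we take $Q=I$ and $z=Rs$.

**The cumulant estimate.** Independence of the sources gives

$$\mathbb E\hat{\mathcal K}M=R\big(2RMR+\mathcal K(RMR)\big)R-2M.$$

This is within $C\theta\|M\|$ of $\mathcal KM$ in operator norm. Let $q=(z^\top Mz-z'^\top Mz')/\|M\|_F$. By Lemma 1 and Cauchy–Schwarz, the vectors $qz$ and $z$ are regular, as are the scalars $qz_j$ and $z_j$. Applying Lemma 2 in dimensions $d$ and $1$, we get, with high probability,

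$$\|\hat{\mathcal K}M-\mathcal KM\|\le C\theta\|M\|_F,\qquad\|\operatorname{Diag}(\hat{\mathcal K}M-\mathcal KM)\|\le C\theta\|M\|.\tag{4}$$

The second bound uses $\|M\|_F\le\sqrt d\|M\|$. Each input is independent of its block, so (4) holds for all calls. In the norm $\|E\|_*=\max(\|E\|,\sqrt d\,\|\operatorname{Diag}E\|)$, each call therefore has error at most $C\theta\sqrt d\,\|M\|$.

**Extracting the diagonal.** The map $\mathcal A=\mathrm{Id}-\Gamma^{-2}\mathcal K^2$ fixes off-diagonal entries and multiplies diagonal entries by numbers in $[0,1-c]$. Its powers have norm at most $2$ for both $\|\cdot\|$ and $\|\cdot\|_*$.

Recursion (3) reads $M_{t+1}=\mathcal AM_t+E_t$, with $\|E_t\|_*\le C\theta\sqrt d\,\|M_t\|$. By induction, $\|M_t\|\le3\|M\|$ for $t\le\ell^2$. Hence

$$\|\hat{\mathcal D}M-\operatorname{Diag}M\|_*\le\big(C\ell^2\theta\sqrt d+\sqrt d(1-c)^{\ell^2}\big)\|M\|\le\delta\|M\|.\tag{5}$$

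**Line 3(a).** Let $M_t$ now denote the iterates of this line, and let $\Lambda_t=\operatorname{Diag}M_t$. The diagonal entries $g_j$ of $\Lambda_0$ are i.i.d. $N(0,1)$. With high probability, $\|\Lambda_0\|\le\ell$ and $\|M_0\|\le\ell\sqrt d$. By (5),

$$\|M_{t+1}-\Lambda_t\|\le\delta\|M_t\|,\qquad\|\Lambda_{t+1}-\Lambda_t\|\le\delta\|M_t\|/\sqrt d.$$

Induction gives $\|M_t\|\le4\ell+\delta^t\ell\sqrt d$ and $\|\Lambda_t-\Lambda_0\|\le5t\ell\delta$ for $t\le\ell$. Therefore $\|M_\ell-\Lambda_0\|\le5\ell^{-2}$.

**Line 3(b).** Suppose that $M$ is symmetric, $\Lambda$ is diagonal, $\|M-\Lambda\|\le\rho$ and $|\Lambda_{jj}-\tau|\ge10\rho$. Since $|(M-\Lambda_{jj}I)e_j|\le\rho$, expanding $e_j$ in eigenvectors of $M$ gives

$$\big|\mathbf 1[M>\tau]_{jj}-1_{\{\Lambda_{jj}>\tau\}}\big|\le0.01.\tag{6}$$

Call $j$ *locked* if $P_{jj}$ is within $0.01$ of $0$ or $1$. From (5) and (6) we obtain three facts:

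- If $|g_j|\ge50\ell^{-2}$, then $j$ starts locked on the side given by the sign of $g_j$.
- A locked index stays locked on the same side.
- Any other index becomes locked in the next round unless $|P_{jj}-\tau|<10\delta$, which has probability at most $60\delta$.

So with high probability all indices are locked after $\ell$ rounds. In the last round, $\operatorname{Diag}P$ has a spectral gap containing $[0.02,0.98]$. The Davis–Kahan theorem then gives $\|P-P_{\mathcal T}\|\le C\delta$, where $P_{\mathcal T}$ is the coordinate projector onto the indices locked at $1$.

The draw of $g$ separates a given pair of indices with probability at least $1/3$. The $30\ell$ repetitions thus separate all pairs with high probability.

**Line 3(c).** We show by induction that after $t$ repetitions, $\mathcal O$ has one matrix $O$ for each cell $\mathcal S$ of the partition generated by the sets $\mathcal T$. This matrix has $|\mathcal S|$ orthonormal columns and satisfies $\|(I-P_{\mathcal S})O\|\le\rho_t$, where $\rho_0=0$.

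By polar decomposition, $P_{\mathcal S}O$ is within $\rho_t^2$ of an orthonormal basis $O_*$ of $\mathbb R^{\mathcal S}$. Because $P_{\mathcal S}$ and $P_{\mathcal T}$ commute, the cross terms in $O^\top P_{\mathcal T}O$ vanish, and

$$\|O^\top PO-O_*^\top P_{\mathcal T}O_*\|\le C(\delta+\rho_t^2).$$

The second matrix is a projector of rank $|\mathcal S\cap\mathcal T|$. Hence $E_+E_+^\top$ has the same rank and is within $C(\delta+\rho_t^2)$ of it. It follows that $\|P_{\mathcal S\setminus\mathcal T}OE_+\|\le C(\delta+\rho_t^2)$. The same argument applies to $E_-$.

We may therefore take $\rho_{t+1}=\rho_t+C(\delta+\rho_t^2)$, which stays below $C\ell\delta$ for $t\le30\ell$. The final cells are singletons. Up to signs and order, $|w_i-e_i|\le C\ell\delta$ for every $i$.

**Line 5.** We have $\mathcal K(ww^\top)w=(\kappa_jw_j^3)_j$. By (4), one iteration turns a row error $\rho$ into at most $C(\rho^3+\theta)$, up to sign. After $\ell$ iterations, $|w_i-e_i|\le C\theta$ for all $i$.

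The last iteration upgrades this to an operator norm bound. Before normalization it produces the block average of $uz^\top-2W$, where

$$u_i=\big((w_i^\top z)^2-(w_i^\top z')^2\big)\,w_i^\top z.$$

The variables $u_i^0=(s_i^2-s_i'^2)s_i$ are independent and centered, and $\mathbb E|u-u^0|^2\le Cd\theta^2\le1$. So $u$ is regular, and by Lemma 2 the block average is within $\theta$ of its mean.

Let $B=WR$ have rows $b_i$, and let $B^{\circ3}$ be its entrywise cube. The mean is

$$B^{\circ3}\operatorname{diag}(\kappa)R+2\operatorname{diag}(|b_i|^2)WR^2-2W.$$

We have $\|W\|\le2$, and the off-diagonal part of $B^{\circ3}$ has Frobenius norm at most $C\sqrt d\,\theta^3$. So the mean is within $C\theta$ of $\operatorname{diag}(\kappa)$ in operator norm. After normalizing the rows, $\tilde WA=WR$ is within $C\theta$ of a signed permutation.

The algorithm uses $O(\ell^4)$ blocks, with $O(d^2)$ operations per point. The remaining work is $O(\ell^2d^3)$, and only $O(d^2)$ numbers are stored at any time. ∎

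## B Proof of Theorem 3

Let $\mathsf Q$ be the kernel of the chain, and let $\mathsf P$ be the kernel without gradient noise. The map $\phi(x)=x-\eta\nabla U(x)$ is $(1-\eta\mu)$-Lipschitz.

**Smoothing.** For any laws $\alpha,\alpha'$ and any $j\ge1$,

$$\mathrm{TV}(\alpha\mathsf P^j,\alpha'\mathsf P^j)\le W_2(\alpha,\alpha')/\sqrt{\eta j}.\tag{7}$$

To see this, start two chains at distance $r$ and drive them with the same noise. At each step, shift the second toward the first by at most $r/j$. Since $\phi$ is nonexpansive, they meet by step $j$. The shifts are predictable, so the shifted noise sequence has KL divergence at most $j(r/j)^2/(4\eta)$ from the unshifted one. Pinsker's inequality and averaging over a coupling give (7).

**Gradient noise.** Fix the current state. Let $\gamma=N(0,2\eta I)$, and let $\rho$ be the law of $-\eta\zeta/n$. For an independent copy $\zeta'$,

$$\chi^2(\rho*\gamma\,\|\,\gamma)=\mathbb E\exp\Big(\frac{\eta\langle\zeta,\zeta'\rangle}{2n^2}\Big)-1\le\Big(\frac{\eta S}{2n^2}\Big)^2.$$

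The equality is a Gaussian integral. The inequality uses $e^x\le1+x+x^2$ for $|x|\le1$, together with $\mathbb E\langle\zeta,\zeta'\rangle=0$ and $\mathbb E\langle\zeta,\zeta'\rangle^2=\|\mathrm{Cov}\,\zeta\|_F^2$.

We have $\mathrm{TV}\le\sqrt{\chi^2}$, and Talagrand's inequality [22] gives $W_2^2(\cdot,\gamma)\le4\eta\,\mathrm{KL}(\cdot\|\gamma)\le4\eta\chi^2$. Convolution does not increase either distance. Adding the $n$ noise terms one at a time, with $\beta=\eta S/n$, we obtain

$$\mathrm{TV}(\rho^{*n}*\gamma,\gamma)\le\beta,\qquad W_2(\rho^{*n}*\gamma,\gamma)\le\sqrt\eta\,\beta.\tag{8}$$

Now run $\mathsf Q$ and $\mathsf P$ from the same point, coupling their total noises optimally in $W_2$ at each step. Both noises are conditionally centered, so their difference is too. The mean squared distance between the chains thus grows by at most $\eta\beta^2$ per step. Hence $W_2(\alpha\mathsf Q^j,\alpha\mathsf P^j)\le\sqrt{\eta j}\,\beta$ for every $\alpha$.

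Let $\alpha_j=\mathrm{Law}(X_0)\mathsf Q^{T-j}\mathsf P^j$. By (8), $\mathrm{TV}(\alpha_0,\alpha_1)\le\beta$. By the last bound and (7), $\mathrm{TV}(\alpha_j,\alpha_{2j})\le\beta$. Summing over $j=1,2,4,\dots,T/2$ gives

$$\mathrm{TV}(\alpha_0,\alpha_T)\le(1+\log_2T)\beta.\tag{9}$$

**Discretization.** Let $Y$ be the stationary solution of $dY=-\nabla U(Y)\,du+\sqrt2\,dB$. Its local discretization error is

$$R_t=\int_0^\eta\big(\nabla U(Y_{t\eta+u})-\nabla U(Y_{t\eta})\big)\,du.$$

Since $\mathbb E_\nu|\nabla U|^2=\mathbb E_\nu\Delta U\le LD$, we have $\mathbb E|R_t|^2\le C\eta^3D$. By Itô's formula, $\nabla U(Y)$ has drift $\nabla\Delta U-\nabla^2U\,\nabla U$. Thus $\mathbb E|\mathbb E[R_t\mid\mathcal F_{t\eta}]|^2\le C\eta^4D$.

Drive a $\mathsf P$-chain from $Y_0$ with the same Brownian motion, and let $v_t$ be its mean squared distance from $Y_{t\eta}$. Then

$$v_{t+1}\le(1-\eta\mu)^2v_t+C\eta^2\sqrt{Dv_t}+C\eta^3D\le v_t+C\eta^3D.$$

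So $W_2(\nu\mathsf P^j,\nu)\le C\eta\sqrt D\sqrt{\eta j}$, and (7) gives $\mathrm{TV}(\nu\mathsf P^{2j},\nu\mathsf P^j)\le C\eta\sqrt D$. For a single step, Girsanov's theorem gives

$$\mathrm{KL}(\nu\|\nu\mathsf P)\le\frac14\int_0^\eta\mathbb E|\nabla U(Y_u)-\nabla U(Y_0)|^2du\le C\eta^2D.$$

Summing dyadically, $\mathrm{TV}(\nu\mathsf P^T,\nu)\le C\eta\sqrt D\log T$.

Finally, contraction for $T/2$ steps followed by (7) gives $\mathrm{TV}(\alpha_T,\nu\mathsf P^T)\le Ce^{-\mu\eta T/2}W_2(\mathrm{Law}(X_0),\nu)$. Adding these two bounds to (9) proves the theorem. ∎

## C Proof of Theorem 1

Write $\hat{\mathbb E}$ for the average over the data. Let $\Phi(b)=\mathbb EG(b^\top s)$ and $\hat\Phi(b)=\hat{\mathbb E}G(b^\top s)$. In the coordinates $B=WA$, the average negative log-likelihood is, up to a constant,

$$\hat F(B)=-\log|\det B|+\sum_i\hat\Phi(b_i).$$

Let $F$ be its population version. Integration by parts gives $\mathbb E[s_1G'(s_1)]=1$, and

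$$J:=\mathbb EG''(s_1)=\mathbb EG'(s_1)^2>1,\qquad J_0:=1+\mathbb E[s_1^2G''(s_1)]=\mathrm{Var}(s_1G'(s_1))>0.$$

The inequality $J>1$ is Cauchy–Schwarz, which is strict because $p$ is not Gaussian.

The Hessian $H=\nabla^2F(I)$ acts as $J_0$ on diagonal matrices, as $J+1$ on symmetric matrices with zero diagonal, and as $J-1$ on antisymmetric matrices. The projections onto these three spaces increase the operator norm by at most a factor of $2$. Consequently

$$\|HX\|\le C\|X\|,\qquad\|(\mathrm{Id}-\eta H)^tX\|\le C(1-c\eta)^t\|X\|.\tag{10}$$

### C.1 Properties of the data

Redefine $\theta=\ell^{a''}\sqrt{d/N}$ for a large constant $a''$. We may again assume $\theta\sqrt d\le\ell^{-10}$. By Theorem 2 and equivariance under signed permutations, we may assume that $B_0=\tilde WA$ satisfies $\|B_0-I\|\le\theta$. Everything below holds for every such $B_0$, so the dependence of the anchor on the data is harmless.

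Put $g(s)=G''(s)-J\mathbf 1$. The following hold with high probability.

- **(E1)** $|s_k|^2\le\ell^Cd$ for all $k$, and $|s_k^\top s_{k'}|\le\ell^C\sqrt d$ for $k\ne k'$.
- **(E2)** For all unit vectors $v$ and all matrices $M$, we have $\frac12\le\hat{\mathbb E}(v^\top s)^2\le2$, $\hat{\mathbb E}(v^\top s)^4\le C$ and $\hat{\mathbb E}\langle M,g(s)s^\top\rangle^2\le C\|M\|_F^2$.
- **(E3)** $\|\hat{\mathbb E}G'(s)s^\top-I\|\le\theta$. For all $j$, $\|\nabla^2\hat\Phi(e_j)-\nabla^2\Phi(e_j)\|\le\theta$ and $|\hat\Phi(e_j)-\Phi(e_j)|\le\theta/\sqrt d$.
- **(E4)** $|\hat\Phi(b)-\Phi(b)|\le1/\ell$ whenever $|b|\le\ell$.

Lemma 1 gives (E1), and Lemma 2 gives (E3).

For (E2), apply Lemma 2 to $s$, and to $ss^\top-I$ and $g(s)s^\top$ viewed as vectors in $\mathbb R^{d^2}$. The last vector is regular because its entries are pairwise orthogonal in $L^2$, as $g$ is even and centered in each coordinate. Then use $(v^\top s)^2=1+\langle vv^\top,ss^\top-I\rangle$.

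For (E4), both functions are $C\ell$-Lipschitz on the ball by (E2), so it suffices to check a net of size $\ell^{Cd}$. After truncation at (E1), the summands are bounded by $\ell^Cd$ and have variance at most $\ell^C$. Bernstein's inequality gives failure probability $2\exp(-N/(\ell^Cd))$ at each net point, which suffices.

By (E2), the third derivative of $\hat\Phi$ is bounded by $C$. Together with (E3), this shows that for $\|B-I\|\le1/2$,

$$\|\nabla^2\hat F(B)-H\|\le C(\theta+\|B-I\|),\qquad\|\nabla^3\hat F(B)\|\le C.\tag{11}$$

Here second and third derivatives are measured as multilinear forms with respect to the Frobenius norm.

### C.2 Localizing the posterior

Let $\Psi(b)=\Phi(b)-\log|b|-\Phi(e_1)$, and define $\hat\Psi$ by replacing the first term with $\hat\Phi(b)$. Let $t(b)$ be the distance from $b$ to $\{\pm e_j\}$. We claim that

$$\hat\Psi(b)\ge c\min(1,t(b)^2)-C\theta/\sqrt d.\tag{12}$$

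*Near an axis.* The matrix $\nabla^2\Psi(e_j)$ has eigenvalues $J-1$ and $J_0$, and $|\nabla\hat\Psi(e_j)|\le\theta$. Taylor's theorem, (E3) and $\theta^2\le\theta/\sqrt d$ give (12) when $t(b)\le r_1$, for a small constant $r_1$.

*Large rows.* By (E2) and Hölder's inequality, $\hat{\mathbb E}|b^\top s|\ge c|b|$. So $\hat\Phi(b)\ge c|b|-L$, and (12) holds when $|b|\ge R_1$, for a large constant $R_1$.

*The remaining rows.* The entropy power inequality says that the differential entropy of $b^\top s$ is at least $\Phi(e_1)+\log|b|$. With Pinsker's inequality, this gives

$$\Psi(b)\ge\mathrm{KL}(\mathrm{Law}(b^\top s)\,\|\,p)\ge2\tau^2,\qquad\tau=\mathrm{TV}(\mathrm{Law}(b^\top s),p).$$

Both laws have bounded eighth moments, so their second and fourth moments differ by at most $C\sqrt\tau$. Since the fourth cumulant of $p$ is nonzero, both $\sum_jb_j^2$ and $\sum_jb_j^4$ are within $C\sqrt\tau$ of $1$. The inequality $\max_jb_j^2\ge\sum_jb_j^4/\sum_jb_j^2$ then gives $t(b)^2\le C\sqrt\tau$. As $t(b)\ge r_1$, we get $\Psi(b)\ge c$, and (E4) completes the proof of (12).

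Summing (12) over the rows,

$$\hat F(B)-\hat F(I)\ge\log\frac{\prod_i|b_i|}{|\det B|}+c\sum_i\min(1,t(b_i)^2)-C\theta\sqrt d.$$

The first term is nonnegative by Hadamard's inequality. Fix a constant $r'\le1/8$, and suppose that $B$ is at Frobenius distance at least $r'$ from every signed permutation. Then either $\sum_it(b_i)^2\ge r'^2$, or two rows are within $r'$ of the same $\pm e_j$. In the second case the first term is at least $\log2$. In both cases $\hat F(B)\ge\hat F(I)+c$, where $c$ depends on $r'$.

We also have $\hat F(B)\ge c\sum_i|b_i|-Cd$, so $\int e^{-\hat F}\le e^{Cd^2\ell}$. The unnormalized posterior mass of these distant matrices is therefore at most

$$\exp\big(-N\hat F(I)-cN+Cd^2\ell\big).$$

On the other hand, by (E3), (11) and the prior condition, the cube of side $1/N$ centered at $I$ has mass at least

$$\exp\big(-N\hat F(I)-Cd^2\ell-Cd\sqrt N\big).$$

Hence the distant matrices have posterior probability at most $e^{-cN}$.

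### C.3 A log-concave surrogate

Let $f(V)=\hat F(VB_0)+\frac\lambda{2N}\|V\tilde W\|_F^2$. Expanding $\nabla\hat F$ around $I$ and using (E3), (10) and (11), we get, for $\|V-I\|\le1/4$,

$$\|\nabla f(I)\|\le C\theta,\qquad\|\nabla^2f(V)-H\|\le C(\theta+\|V-I\|),\qquad\|\nabla^3f(V)\|\le C.\tag{13}$$

The first bound is in matrix operator norm. The Taylor remainder in it has Frobenius norm at most $C\theta^2\sqrt d\le\theta$.

Let $f_2$ be the quadratic Taylor polynomial of $f$ at $I$. Let $\chi$ be a smooth radial cutoff that equals $1$ for $\|V-I\|_F\le r$ and $0$ for $\|V-I\|_F\ge2r$. Then $\tilde f=f_2+\chi\cdot(f-f_2)$ satisfies $\|\nabla^2\tilde f-H\|\le C(\theta+r)$ and $\|\nabla^3\tilde f\|\le C$ everywhere. Fix a small constant $r$ and set

$$U(X)=N\tilde f(I+X/\sqrt N),\qquad\nu\propto e^{-U}.$$

This $U$ meets the hypotheses of Theorem 3 with $D=d^2$, because $|\nabla\Delta U|\le Cd^2/\sqrt N\le Cd$.

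Strong convexity gives $W_2(\delta_0,\nu)\le C(\|\nabla U(0)\|_F+d)\le C\theta\sqrt{dN}$. By Gaussian concentration for strongly log-concave laws, $\nu$ gives mass at most $e^{-cN}$ to the complement of the ball $\|X\|_F\le r\sqrt N$. Inside this ball, $\nu$ is proportional to the posterior.

In $B$-coordinates, the ball contains the Frobenius ball of radius $r/3$ around $I$, and its images under signed permutations are disjoint. Apply C.2 with $r'=r/3$. For $X\sim\nu$ and a uniform signed permutation $\Pi$, we obtain

$$\mathrm{TV}\big(\mathrm{Law}(\Pi(I+X/\sqrt N)\tilde W),\pi\big)\le e^{-cN}.\tag{14}$$

### C.4 The gradient noise

Let $\sigma=\theta\sqrt N=\ell^{a''}\sqrt d$ and $\mathcal G=\{X:\|X\|\le\ell\sigma\}$. This set lies inside the region where $\tilde f=f$. While $X=\sqrt N(V-I)$ is in $\mathcal G$, Algorithm 2 is the chain of Theorem 3. Its noise is the centered version of $u_ky_k^\top$ for a uniform index $k$, where

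$$u_k=\sqrt N\big(G'(VB_0s_k)-G'(B_0s_k)\big).$$

By (E1), $|y_k|\le\ell^C\sqrt d$ and $|u_k|\le L\|X\||y_k|\le\ell^Cd$. So we may take $Z^2=\ell^Cd^3$.

To bound $S$, let $v$ be a unit vector and let $E$ be a matrix with rows $E_i$ and $d\|E\|^2\le1$. Taylor's theorem gives

$$v^\top\big(G'(s+Es)-G'(s)\big)=Jv^\top Es+\langle\operatorname{diag}(v)E,\,g(s)s^\top\rangle+\omega,\qquad\omega^2\le C\sum_i(E_i^\top s)^4.$$

We have $\|\operatorname{diag}(v)E\|_F\le\|E\|$. By (E2), each of the three terms therefore has empirical second moment at most $C\|E\|^2$.

Apply this to $E=VB_0-I$ and $E=B_0-I$, both of which have norm at most $3\ell\theta$. We get $\|\hat{\mathbb E}uu^\top\|\le\ell^Cd$, and so $\|\hat{\mathbb E}uu^\top\|_F^2\le\ell^Cd^3$. For $k\ne k'$, (E1) and $\theta d\le\sqrt d$ give $|y_k^\top y_{k'}|\le\ell^C\sqrt d$. A covariance is dominated by the corresponding second moment, so

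$$\|\mathrm{Cov}\,\zeta\|_F^2\le\frac1{N^2}\sum_{k,k'}(u_k^\top u_{k'})^2(y_k^\top y_{k'})^2\le\frac{\ell^Cd^6}N+\ell^Cd\,\|\hat{\mathbb E}uu^\top\|_F^2\le\ell^Cd^4.$$

The second inequality separates the terms with $k=k'$, and the third uses $N\ge d^2$. So we may take $S=\ell^Cd^2$.

### C.5 Completing the proof

Choose $C_2$ so large that $S/n\le d$, $\eta Z^2\le n^2$ and $\eta\ell Z^2/n\le d$. Consider the modified chain that starts at $0$, uses $\nabla U$ everywhere, and has no gradient noise outside $\mathcal G$. By Theorem 3, its final law is within

$$C\eta d\log T+Ce^{-c\ell^2}\sqrt N\le\varepsilon/2$$

of $\nu$ in total variation.

This chain agrees with Algorithm 2 until it leaves $\mathcal G$. To bound the probability of leaving, let $\bar\zeta_j$ be the minibatch noise at step $j$, and write

$$X_t=\sum_{j<t}(\mathrm{Id}-\eta H)^{t-1-j}\Big(-\eta\big(\nabla U(X_j)-HX_j\big)-\eta\bar\zeta_j+\sqrt{2\eta}\,\xi_j\Big).$$

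We bound the three resulting sums separately.

- For $X\in\mathcal G$, (13) gives $\|\nabla U(X)-HX\|\le C\sigma+C\ell\theta\cdot\ell\sigma\sqrt d\le C\sigma$. If all earlier iterates lie in $\mathcal G$, the first sum has operator norm at most $C\sigma$ by (10).
- By Lemma 3, applied to the individual noise terms, the second sum has Frobenius norm at most $CZ\sqrt{\eta\ell/n}\le C\sigma$ with high probability.
- On each eigenspace of $H$, the third sum is the projection of a matrix with i.i.d. Gaussian entries of bounded variance. Its operator norm is at most $C\sqrt{d+\ell}\le C\sigma$ with high probability.

By induction, $\|X_t\|\le C\sigma\le\ell\sigma$ for all $t\le T$, except with probability $2Te^{-10\ell}\le\varepsilon/4$. Together with (14), this proves the total variation bound.

Line 1 reads $O(\ell^4m)\le N/\ell$ points, and line 2 reads $N$. Line 3 reads $nT=\tilde O(d^2/\varepsilon)$ points. Each of its iterations costs $O(nd^2+d^3)=O(nd^2)$ operations. ∎

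## D Proof of Theorem 4

Apply C.1–C.3 with $\tilde W=A^{-1}$. We have $\mathbb E\|\nabla\hat F(I)\|_F^2\le Cd^2/N$, so $\|\nabla U(0)\|_F\le Cd$ with probability at least $0.99$. On this event $W_2(\delta_0,\nu)\le Cd$. By (14) and Markov's inequality, the posterior then gives mass at least $0.99$ to matrices within Frobenius distance $\rho=Cd/\sqrt N$ of some $\Pi A^{-1}$. The algorithm's output is therefore such a matrix with probability at least $3/4$.

Draw $A^{-1}$ uniformly from a maximal $3\rho$-separated subset of the Frobenius ball of radius $9\rho$ around $I$. By volume, this subset has at least $3^{d^2}$ elements. Since $\rho$ is small, the output identifies $A$ with probability at least $3/4$.

For two elements of the subset, the KL divergence between single observations is $F(A'^{-1}A)-F(I)\le Cd^2/N$. Each newly read point is an independent observation, however its index is chosen. If the algorithm reads at most $K$ points, Fano's inequality gives

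$$CKd^2/N\ge\tfrac34d^2\log3-\log2.$$

Hence $K\ge cN$. ∎

## E Other Lemmata

**Lemma 1** (see [11]). *Under [A1], for all $q\ge2$, all vectors $v$ and all matrices $M$,*

$$\|v^\top s\|_{L^q}\le(Cq)^C|v|,\qquad\|s^\top Ms-\operatorname{tr}M\|_{L^q}\le(Cq)^C\|M\|_F.$$

Call a random vector $u\in\mathbb R^k$ *regular* if $\|\mathbb Euu^\top\|\le C$ and $\||u|\|_{L^q}\le(Cq)^C\sqrt k$ for all $q\ge2$.

**Lemma 2.** *Let $u,v\in\mathbb R^k$ be regular and possibly dependent, and let $k\le m\le N$. With high probability, the average of $m$ independent copies of $uv^\top$ is within $\ell^C\sqrt{k/m}$ of its mean in operator norm.*

*Proof.* Truncate to the event that $|u|$ and $|v|$ are at most $\ell^C\sqrt k$. By Markov's inequality with $q=\ell$, this event fails with probability at most $e^{-100\ell}$. By Cauchy–Schwarz, truncation changes the mean by at most $Cke^{-50\ell}$. The truncated summands have norm and matrix variance at most $\ell^Ck$. The matrix Bernstein inequality [23] bounds the deviation by $\ell^C(\sqrt{k/m}+k/m)$. ∎

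**Lemma 3** [19]. *Let $Y_t$ be a Hilbert space martingale with $Y_0=0$ whose increments have norms at most $a_1,a_2,\dots$. Then*

$$\mathbb P(|Y_t|\ge r)\le2\exp\Big(-\frac{r^2}{2\sum_{j\le t}a_j^2}\Big).$$
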